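\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dY}{\mathfrak{Y}}
\newcommand{\pD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ind}[1]{\mathbf{1}\left[#1\right]}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Dichotomy for Learning MAP Perturbation Models Without Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A MAP perturbation model adds random noise to a score and returns the maximizer. If every structured output
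receives its own Gumbel variable, the weights can often be learned in polynomial time even though inference is
intractable. The models used in practice perturb single variables or blocks of variables instead, and the
consistent methods for learning them call a MAP solver. We show that this difference is inherent. Assuming
injective one-way functions, we classify the perturbations that give independent noise from a regular law to the
assignments of each block of a partition of the variables. Learning without inference is possible if and only if
there is one block and the noise is Gumbel. The lower bounds hold for models that are learned by simple
counting in the Gumbel case. For unary perturbations, including unary Gumbel perturbations, no efficient
learner can find even the sign of a single large weight. Learning also remains hard when all outputs are feasible
and the score has an arbitrarily small constant Lipschitz norm.
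\end{abstract}

\section{Introduction}
In structured prediction one maps an input to a combinatorial object such as a segmentation, a parse or a
matching. A decoder assigns a score to each of exponentially many candidates and returns the best one. This
\emph{inference} problem is usually intractable. The \emph{learning} problem asks for the weights of the
score, given examples in which the inference problem has already been solved. It is natural to hope that a learner
does not have to solve it again.

MAP perturbation models \citep{papandreou2011,tarlow2012,hazan2012} turn a decoder into a probability distribution by
adding noise to the score before maximizing. \citet{ghoshal2018} studied \emph{structure based} perturbations, in
which each output has an independent Gumbel variable. They compare each observed output with a few proposals, for
instance from its Hamming neighborhood, and give a generalization bound under a condition on the proposals. The
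lesson they draw is that efficient learning does not need exact inference. Behind their method is an identity: under
this noise, the odds between two outputs do not depend on the other outputs. Pseudo-likelihood
\citep{besag1975} and the sampling of alternatives \citep{mcfadden1978} rest on the same identity.

A MAP solver cannot be handed one noise variable per output, so applications use \emph{low dimensional}
perturbations, most often one Gumbel variable for each value of each output variable. The identity then fails.
Such models are trained by moment matching \citep{papandreou2011,berthet2020} or by variants of EM
\citep{tarlow2012,gane2014}, with a solver in the inner loop, and \citet{ghoshal2018} point to the intractability
of these procedures. But the failure of one identity does not exclude other algorithms. Is learning without inference a
feature of MAP perturbation models in general, or only of the one that coincides with a conditional random field
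(CRF)?

The obstacle can be seen on two bits. Suppose that the score is $w>0$ when they agree and $0$ otherwise, and that each bit
has independent symmetric noise with distribution function $D$. If the first bit is fixed by the constraints, the two
disagree with probability $D(-w)$. If it is free, they disagree with probability $2D(-w)^2$. In a CRF the
two probabilities would be equal. So, to convert a frequency into a weight, the learner must know which other outputs the
decoder could have chosen. We show that this information can be hidden from every efficient algorithm, although
the input, the output, the features and the constraints are all in plain view.

\paragraph{Our contributions.}
We work with \emph{transparent} models, in which each feature can be toggled by flipping a single known bit while
the rest of the score stays the same. They are about the easiest models for a method based on local
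proposals. Assuming injective one-way functions, we prove the following.
\begin{enumerate}[(a)]
\item \emph{A dichotomy} (Theorem \ref{thm:main}). Partition the variables into blocks and perturb each assignment of
each block independently. Transparent models can be learned in polynomial time if and only if there is a single
block and the noise is Gumbel. Two Gumbel blocks are already hard, and so is structure based Gaussian noise.
\item \emph{The sign of one weight is hard to learn} (Theorem \ref{thm:unary}). Under unary perturbations, a weight $W$
cannot be told from $-W$, however large the constant $W$ is. Inference here is a $0/1$ linear program, and the excess
zero-one loss of an efficient learner can be forced arbitrarily close to $1/4$.
\item \emph{Hard constraints are not the cause} (Theorems \ref{thm:lip} and \ref{thm:ising}). Learning remains hard on
the full cube for scores with any positive constant Lipschitz bound. For Gaussian unary noise it remains hard for
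Ising scores of width $\omega(\sqrt{\ln n})$, whereas the corresponding CRFs are learned in polynomial time up to width
$O(\ln n)$.
\end{enumerate}
The hard models have one or two unknown weights and no latent output variables, and the required accuracy is a
constant. A constant number of examples would suffice with an inference oracle. To our knowledge these are the
first computational lower bounds that separate the learning of MAP perturbation models from the learning of CRFs.
Section \ref{sec:related} compares them with earlier work.

\section{Preliminaries}
Each input $x$ has a nonempty set $\dY(x)\subseteq\{0,1\}^n$ of feasible outputs. The score of an output is
$\theta(x,y)+\langle\phi(x,y),w\rangle$, where $w\in\R^d$ is unknown. The offset $\theta$ may be regarded as a feature
whose weight is known. It is zero in all our constructions before Section \ref{sec:soft}. A \emph{model} is given to the
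learner as circuits that compute $\theta$, $\phi$ and membership in $\dY(x)$.

We fix a noise law $F$ that is \emph{regular}: it has finite variance and a bounded, continuous, everywhere positive
density. Gumbel, Gaussian and logistic laws are regular. For each $n$ we also fix a partition $\cB_n$ of $[n]$ into
blocks. With independent variables $\gamma_B(a)\sim F$, for $B\in\cB_n$ and $a\in\{0,1\}^B$, the stochastic decoder is
\begin{equation}
f_{w,\gamma}(x)=\argmax_{y\in\dY(x)}\ \theta(x,y)+\langle\phi(x,y),w\rangle+\sum_{B\in\cB_n}\gamma_B(y_B).
\label{eq:decoder}
\end{equation}
The maximizer is almost surely unique, and we write $p_w(\cdot\mid x)$ for its law. The perturbation is
\emph{structure based} if there is one block, and \emph{unary} if all blocks are singletons. Let $D$ be the distribution
function of the difference of two independent draws from $F$. It has a symmetric, continuous and positive density.
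Up to a term that does not depend on $y$, a unary perturbation equals $\sum_i\xi_iy_i$ with independent $\xi_i\sim D$.

An example is drawn by sampling $x$ from an unknown distribution $\pD$ and then $y\sim p_w(\cdot\mid x)$. We call the pair
$(\pD,w)$ a \emph{world}. We evaluate an estimate $\hat w$ by its total variation error, and by the expected zero-one loss
used by \citet{ghoshal2018}:
\[
\TV(\hat w,w)=\E_x\big\|p_{\hat w}(\cdot\mid x)-p_w(\cdot\mid x)\big\|_{\mathrm{TV}},
\qquad
L(\hat w)=\Pr_{x,y,\gamma}\{y\ne f_{\hat w,\gamma}(x)\}.
\]

\begin{definition}[Transparent model]
A model is transparent if $\phi(x,y)\in\{0,1\}^d$ and, for each $j\in[d]$, it comes with a circuit computing an involution
of $\dY(x)$ that flips exactly one bit of $y$, changes $\phi_j$, and preserves $\theta$ and all other features.
\end{definition}

\begin{definition}[Learning without inference]
A perturbation $(F,(\cB_n))$ is learnable without inference if some randomized algorithm does the following for every
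transparent model and every world. Given the model, $\varepsilon>0$ and access to independent examples, it runs in time
polynomial in $1/\varepsilon$ and the size of the model, and with probability at least $2/3$ it returns $\hat w$ with
$\TV(\hat w,w)\le\varepsilon$.
\end{definition}

The learner only has to return weights. It never has to decode or to sample. Restricting to transparent models makes the lower
bounds stronger, since they then apply to every class of models containing these.

Our constructions have size polynomial in a security parameter $\kappa$. A quantity is \emph{negligible} if it is
$\kappa^{-\omega(1)}$. Two sequences of distributions are \emph{indistinguishable} if every polynomial size circuit
family has negligible advantage in telling them apart.

\begin{definition}[Confusable weights]
Two fixed weight vectors $w^0,w^1$ are confusable for a sequence of models if there are input distributions
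$\pD^0,\pD^1$ such that, for every polynomial $m$, samples of size $m(\kappa)$ from the worlds $(\pD^0,w^0)$ and
$(\pD^1,w^1)$ are indistinguishable.
\end{definition}

All our lower bounds are proved under the following standard assumption.

\begin{assumption}[Injective one-way functions]\label{ass:owf}
There is a polynomial time computable function $h$, injective on $\{0,1\}^\kappa$ for every $\kappa$, such that every
polynomial size circuit family recovers a uniform $k\in\{0,1\}^\kappa$ from $h(k)$ with negligible probability.
\end{assumption}

We use the theorem of \citet{goldreich1989} in the following form. Let $k\in\{0,1\}^\kappa$ and a string $a$ of polynomial
length have any joint law, and suppose that polynomial size circuits recover $k$ from $a$ only with negligible
probability. Let $A\in\mathbb{F}_2^{2\times\kappa}$ and $u\in\mathbb{F}_2^2$ be uniform and independent of each other and of
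$(k,a)$. Then $(a,A,Ak)$ and $(a,A,u)$ are indistinguishable. This follows by applying the usual one bit statement twice,
since the first bit can be guessed.

\section{Upper Bounds}
We first record that transparent models are easy in two situations. Both arguments are standard.

\begin{proposition}[Structure based Gumbel noise]\label{prop:gumbel}
Let the perturbation be structure based, with Gumbel noise of scale $\beta$. Given $m$ examples from a transparent model, put
\[
\hat\mu_j=\frac{1+\sum_{i=1}^m\phi_j(x_i,y_i)}{m+2},\qquad \hat w_j=\beta\ln\frac{\hat\mu_j}{1-\hat\mu_j}.
\]
Then $\E\,\TV(\hat w,w)\le d/\sqrt m$ in every world.
\end{proposition}
\begin{proof}
By the Gumbel-max identity, $p_w(y\mid x)$ is proportional to $\exp((\theta+\langle\phi,w\rangle)/\beta)$. The involutions give
$\theta$-preserving bijections between the level sets of $\phi$. So for every $x$ the features are independent bits with means
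$\mu_j=(1+e^{-w_j/\beta})^{-1}$, and the law of $y$ given $x$ and $\phi$ does not depend on $w$. Hence
$\TV(\hat w,w)\le\sum_j|\hat\mu_j-\mu_j|$. Each term has expectation at most
$\frac1{2\sqrt m}+\frac1{m+2}\le\frac1{\sqrt m}$.
\end{proof}

\begin{proposition}[Any noise, with inference]\label{prop:oracle}
Consider any perturbation of the form \eqref{eq:decoder} and a transparent model with $d=1$. Let
$\mu(w)=\E\,\phi(x,f_{w,\gamma}(x))$. Then $\mu$ is nondecreasing and
\begin{equation}
\TV(\hat w,w)=|\mu(\hat w)-\mu(w)|.\label{eq:tv}
\end{equation}
Moment matching, with two perturbed maximizations per example, achieves $\E\,\TV(\hat w,w)=O(1/\sqrt m)$.
\end{proposition}
\begin{proof}
Let $y^0$ and $y^1$ maximize $\theta$ plus the perturbation among the outputs with $\phi=0$ and $\phi=1$ respectively. Let $T$ be
the first maximum minus the second. The decoder returns $y^1$ if $w>T$ and $y^0$ if $w<T$. So $\mu$ is the continuous
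distribution function of $T$. Running two decoders with the same noise gives ``$\le$'' in \eqref{eq:tv}, and the event
$\phi=1$ gives ``$\ge$''. Now simulate a value $T_i$ on each training input. Choose $\hat w$ so that the number of $T_i$ below it
equals the number of examples with $\phi=1$. The Dvoretzky--Kiefer--Wolfowitz inequality and \eqref{eq:tv} give the bound.
\end{proof}

The lower bounds that follow are therefore about computation, and not about a lack of information in the sample.

\section{Towards a dichotomy}
We build inputs that contain sealed alternatives. An output unseals only the alternatives that it uses, so an example
shows the winner of the maximization and hides its competitors.

\subsection{Hiding the competitors}
An input describes polynomially many \emph{doors} $e$. A world specifies the joint law of a public bit $z$ and of \emph{labels}
$b_e\in\{0,1\}^2$. Each door independently receives a uniform \emph{key} $k_e\in\{0,1\}^\kappa$ and a uniform matrix
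$A_e\in\mathbb{F}_2^{2\times\kappa}$. The input consists of $z$ and the \emph{locks}
\begin{equation}
\big(h(k_e),\ A_e,\ b_e\oplus A_ek_e\big).\label{eq:lock}
\end{equation}
This is the standard commitment scheme built from hard-core bits. Since $h$ is injective, a lock determines its key and label, and
a proposed key can be checked efficiently. Some care is needed in using it, because the event that a door loses the maximization may
depend on its key.

\begin{lemma}[Unused doors are hidden]\label{lem:hide}
Consider two worlds with inputs of this form. Suppose that in each there is a random string $O$ of polynomial length, the
outcome, that lists a set $U$ of used doors and has the following properties.
\begin{enumerate}[(i)]
\item $(O,z,b,k)$ is independent of the matrices $(A_e)$. Except with negligible probability, $y$ equals a polynomial time function
of $O$ and $(b_e,k_e,A_e)_{e\in U}$, and this function is the same in both worlds.
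\item For each door $e$ there is a random string $O^e$ such that $(O^e,z,b,k_{-e})$ is independent of $k_e$, and $O=O^e$ whenever $e\notin U$.
\item $(O,z,k,b_U)$ has the same law in both worlds.
\end{enumerate}
Then polynomial size samples from the two worlds are indistinguishable.
\end{lemma}
\begin{proof}
Fix one world, and replace $y$ by the function in (i). Number the doors. Let $H_e$ be the law of an example in which, for each unused door
numbered at most $e$, the last entry of \eqref{eq:lock} is replaced by fresh uniform bits.

To compare $H_{e-1}$ with $H_e$, let $a=(O,z,b,k_{-e},h(k_e))$ if $e\notin U$, and $a=\bot$ otherwise. For any polynomial size circuit $C$,
\[
\Pr\{C(a)=k_e\}\le\Pr\{C(\bot)=k_e\}+\Pr\{C(O^e,z,b,k_{-e},h(k_e))=k_e\}.
\]
The first term is at most $2^{-\kappa}$. In the second, all arguments but the last are independent of $k_e$ and can be fixed inside the
circuit, so it is negligible by Assumption \ref{ass:owf}. By (i), $A_e$ is independent of $(a,k_e)$. The Goldreich--Levin theorem now shows that
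$(a,A_e,A_ek_e)$ and $(a,A_e,u)$ are indistinguishable.

The two hybrids coincide on the event $e\in U$. On its complement they are computed from these two triples by the same efficient procedure, which
samples the other matrices itself. Hence $H_{e-1}$ and $H_e$ are indistinguishable. As the circuits are non-uniform, this holds for the
worst choice of $e$ at each $\kappa$, so a true example is indistinguishable from the last hybrid.

The last hybrid is generated from $(O,z,k,b_U)$ and independent randomness. By (iii) it is the same in both worlds. A further hybrid over the
examples, in which all examples but one are fixed inside the circuit, extends the claim to samples of polynomial size.
\end{proof}

In the rest of this section a door is \emph{open}, with label $(1,0)$, or \emph{closed}, with label $(0,0)$. We encode its use by linear
constraints. Fix a NAND circuit that reads a key and a lock, and accepts exactly when the key fits and the door is open. Each door has its own
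output variables: a flag $a$, and two variables $t_g^0,t_g^1$ for each wire $g$. We impose
\begin{equation}
t_g^0+t_g^1=a\quad\text{for each wire }g,\qquad
t_g^1+t_{g'}^1+2t_o^1-2a\in\{0,1\}\quad\text{for each gate }o=\mathrm{NAND}(g,g').\label{eq:door}
\end{equation}
We also impose $t^1_g=a$ on the output wire, and $t_g^1=ca$ on each input wire that carries a bit $c$ of the lock.

If $a=0$, all these variables vanish and the door is unused. If $a=1$, they record an accepting computation. There is exactly one such
assignment if the door is open, and none if it is closed. It contains exactly $R$ ones, where $R$ is one plus the number of wires. Consequently,
under a unary perturbation, the noise collected by using a door is a sum of $R$ independent draws from $D$, whatever its key and matrix are.

In each construction of this section, the outcome $O$ consists of the set of used doors and the output variables outside the doors. Its law given
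$(z,b,k,A)$ depends only on $(z,b)$. Thus (i) holds, and (ii) holds with $O^e=O$. All used doors are open, so
\emph{to apply Lemma \ref{lem:hide} it suffices to check that $(O,z)$ has the same law in both worlds.}

\subsection{Unary perturbations}
An output variable may be switched on because the score rewards it. It may also be switched on despite a penalty, because the decoder could choose among
many such variables and one had favorable noise. The next construction makes these two explanations indistinguishable.

\begin{theorem}[The sign of one weight]\label{thm:unary}
Let the perturbation be unary, with any regular law, and let $W>0$. Under Assumption \ref{ass:owf}, the weights $W$ and $-W$ are confusable for a
sequence of transparent models with $d=1$ and $\theta=0$, in which $\dY(x)$ is defined by linear constraints and $\phi$ is affine in $y$.
In each of the two worlds, every $\hat w$ with $\hat w w\le0$ satisfies
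\begin{equation}
\TV(\hat w,w)\ge\tfrac12\big(D(W)-\tfrac12\big),\qquad L(\hat w)-L(w)\ge\big(D(W)-\tfrac12\big)^2-o(1).\label{eq:excess}
\end{equation}
Hence every polynomial time learner suffers \eqref{eq:excess} with probability at least $1/2-o(1)$ in one of the worlds.
\end{theorem}
\begin{proof}
\emph{The model.} A \emph{switch} is a pair of doors, numbered $0$ and $1$, of which every feasible output uses exactly one. Fix a constant $N$ with
$D(W+2)^N<\frac12(1-D(W))$, and put $J=R^2$. There are $N$ groups of $2J+1$ switches, and $N$ further variables $u_1,\dots,u_N$. Let
\[
\pi_j=\#\{\text{switches of group $j$ that use door }1\}-J .
\]
Besides the constraints on doors and switches, we require
\begin{equation}
\pi_j\in\{0,1\},\qquad \textstyle\sum_j\pi_j=1,\qquad \pi_j-u_j\in\{0,1\}.\label{eq:pointer}
\end{equation}
Call a choice of one door per switch a \emph{selection} if it satisfies the first two conditions. A selection points to one index $j$, and only that
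$u_j$ may be nonzero. Write $|u|=\sum_ju_j$. The feature is $\phi=|u|$ if $z=1$, and $\phi=1-|u|$ if $z=0$. Flipping the variable $u_j$ with
$\pi_j=1$ shows that the model is transparent. The reward for $|u|=1$ over $|u|=0$ is $v=(2z-1)w$.

\emph{Rigid inputs.} Choose a selection uniformly and open only its doors. There are then two feasible outputs. The selection used is uniform and,
independently of it, $|u|=1$ with probability $D(v)$.

\emph{Loose inputs.} Open all doors. Permuting the groups together with the $u_j$, and permuting the switches within a group, preserves the law of the
noise on the doors and on $u$. These permutations preserve $|u|$ and act transitively on selections. So the selection used is again uniform and
independent of $|u|$. Let $q$ be the probability that $|u|=1$ when $v=-W$. We claim that $q>D(W)$ for large $\kappa$.

For a switch, let $\Lambda$ be the noise of door $1$ minus the noise of door $0$. Let $M_j$ be the median of the $2J+1$ values of $\Lambda$ in group $j$.
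The best noise that group $j$ can collect with $\pi_j=1$ exceeds the best with $\pi_j=0$ by exactly $M_j$. Writing $\xi_j$ for the noise on $u_j$, the
decoder therefore maximizes
\begin{equation}
M_j+u_j(\xi_j-W)\qquad\text{over } j\in[N],\ u_j\in\{0,1\}.\label{eq:loose}
\end{equation}
By Chebyshev's inequality, the noise of a door lies with probability $3/4$ or more in a fixed interval of length $O(\sqrt R)$. Cutting it into unit intervals and
applying Cauchy--Schwarz gives $\Pr\{|\Lambda|\le1\}\ge c/\sqrt R$ for a constant $c>0$. Since $\Lambda$ is symmetric, each of its tails beyond $\pm1$ has mass at most
$\frac12-c/(2\sqrt R)$. As $J=R^2$, Hoeffding's inequality gives $\Pr\{|M_j|>1\}\le e^{-\Omega(R)}$. If all $|M_j|\le1$ and some $\xi_j>W+2$, the maximizer of
\eqref{eq:loose} has $|u|=1$. Hence $q\ge1-D(W+2)^N-o(1)>D(W)$, as claimed.

\emph{The worlds.} Since $D(-W)<D(W)<q$, there is $\alpha\in(0,1)$ with
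\[
\alpha q+(1-\alpha)D(-W)=D(W).
\]
For $w\in\{W,-W\}$, draw $z$ uniformly. If $v=W$, make the input rigid. If $v=-W$, make it loose with probability $\alpha$ and rigid otherwise. In both
worlds $z$, the selection and $|u|$ are independent, the first two are uniform, and $\Pr\{|u|=1\}=D(W)$. Lemma \ref{lem:hide} shows that $W$ and $-W$ are
confusable.

\emph{The losses.} An input is rigid with probability at least $1/2$. On such an input the true model returns one of the two outputs with probability $D(W)$,
and a weight $\hat w$ with $\hat ww\le0$ returns that output with probability at most $1/2$. The total variation distance is thus at least $D(W)-\frac12$. The
zero-one loss of $\hat w$ is at least $\frac12$, while that of $w$ is $\frac12-2(D(W)-\frac12)^2$. On a loose input the selection is uniform on an exponentially
large set, so every weight has loss $1-o(1)$. This proves \eqref{eq:excess}. The last claim holds because the sign of the learner's output is an efficient test.
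\end{proof}

\begin{remark}
The theorem extends to overlapping low dimensional perturbations, such as independent noise on every edge assignment of a grid. Suppose that the perturbed factors have
bounded size, and that each variable lies in a positive and bounded number of them. Choose $\Omega(n)$ variables that lie in equally many factors, no two in a common
factor, and constrain all other variables to be zero. What remains is a unary perturbation with a regular law.
\end{remark}

\subsection{Structure based perturbations}
With a single block, the hidden quantity will be the number of copies of each of two alternatives. \citet{yellott1977} showed that Gumbel noise is
characterized by the invariance of choice probabilities under replication, for choices among three or more alternatives. We need a statement for two
alternatives, which we prove directly.

\begin{lemma}[Replicating two alternatives]\label{lem:yellott}
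Let $F$ be regular, and let $M_r,M_r'$ be independent with distribution function $F^r$. If $M_r-M_r'$ has the same law for all integers $r\ge1$, then $F$ is a Gumbel law.
\end{lemma}
\begin{proof}
Put $Q(t)=F^{-1}(e^{-t})$ for $t>0$. Then $Q$ is continuous, and $\E\,g(M_r)=r\int_0^\infty g(Q(t))e^{-rt}dt$. We use the following fact twice. If $\psi$ is continuous,
$\int_0^\infty|\psi(t)|e^{-t}dt<\infty$, and $\int_0^\infty\psi(t)e^{-rt}dt=0$ for all integers $r\ge1$, then $\psi=0$. It follows from the Weierstrass theorem after
substituting $u=e^{-t}$.

Since $\max(M_r,M_r')$ has the law of $M_{2r}$, the number
\[
c=\tfrac12\E|M_r-M_r'|=\E M_{2r}-\E M_r=r\int_0^\infty\big(Q(t/2)-Q(t)\big)e^{-rt}dt
\]
is positive and does not depend on $r$. Hence $Q(t/2)=Q(t)+c$ for all $t$. Rescale the noise so that $c=\ln2$. Then $Q(t)+\ln t$ is continuous and invariant under
doubling $t$, so it is bounded. That is, $e^{Q(t)}=\Theta(1/t)$ on $(0,\infty)$.

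For $0<\tau<1$, the integral $I_r(\tau)=\int_0^\infty e^{\tau Q(t)}e^{-rt}dt$ is finite, and it tends to infinity as $\tau\uparrow1$. The difference $I_1(\tau)-I_r(\tau)$ stays
bounded, because $0\le e^{-t}-e^{-rt}\le rte^{-t}$. Therefore
\[
\frac{\E e^{\tau M_r}}{\E e^{\tau M_1}}=\frac{rI_r(\tau)}{I_1(\tau)}\longrightarrow r\qquad(\tau\uparrow1).
\]
By hypothesis, $\E e^{\tau M_r}\,\E e^{-\tau M_r}$ does not depend on $r$. By dominated convergence, $\E e^{-\tau M_r}$ tends to the finite value $\E e^{-M_r}$. So
$r\,\E e^{-M_r}$ equals a constant $C>0$, which means that
\[
\int_0^\infty e^{-Q(t)}e^{-rt}dt=\frac C{r^2}=\int_0^\infty Ct\,e^{-rt}dt\qquad\text{for all }r\ge1 .
\]
Hence $e^{-Q(t)}=Ct$. Equivalently, $F(s)=\exp(-e^{-s}/C)$.
\end{proof}

\subsection{The dichotomy}
We can now classify all the perturbations in \eqref{eq:decoder}.

\begin{theorem}[Dichotomy]\label{thm:main}
Under Assumption \ref{ass:owf}, a perturbation $(F,(\cB_n))$ with regular $F$ is learnable without inference if and only if $F$ is a Gumbel law and $\cB_n$ has one
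block for all large $n$. In every other case, learning is already impossible for $d=1$, $\theta=0$ and some constant $\varepsilon>0$.
\end{theorem}
\begin{proof}
Sufficiency is Proposition \ref{prop:gumbel}. For the finitely many exceptional $n$, the number of outputs and the number of features are bounded, and exhaustive search applies.

For necessity, one of the three cases below occurs for infinitely many $n$. In each we take $\kappa=\lfloor n^c\rfloor$, with $c>0$ small enough for the construction to use at
most $\sqrt n$ variables, and we constrain all other variables to be zero. We exhibit confusable weights $w^0\ne w^1$ and a constant $\varepsilon>0$ such that, in each world,
$\TV(\hat w,w)\le\varepsilon$ forces $\hat w$ to be strictly closer to the true weight than to the other. A learner would then distinguish the worlds with advantage $1/3$ for
infinitely many $\kappa$, which is a contradiction.

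\paragraph{Case I:} there are at least $\sqrt n$ blocks. Use at most one variable from each block. The perturbation is then unary, and Theorem \ref{thm:unary} applies.

\paragraph{Case II:} there are at least two blocks, and one has size at least $\sqrt n$. Place one switch in the large block, and let $\sigma\in\{0,1\}$ be the door it uses.
Take a free variable $s$ from another block, and let $\phi=\Ind{s=\sigma}$. Flipping $s$ shows that the model is transparent. Up to a constant, the perturbation is
$\xi_1\sigma+\xi_2s$ with independent $\xi_1,\xi_2\sim D$.

In world $0$, open one of the two doors, chosen uniformly. Then $\mu(w)=1-D(-w)$. In world $1$, open both. For $w\ge0$, the pair $(\sigma,s)=(1,0)$ wins exactly when
$\xi_1>w$ and $\xi_2<-w$, and the pair $(0,1)$ is symmetric. So $\mu(w)=1-2D(-w)^2$. In both worlds $\sigma$ is uniform and independent of $\phi$, by the symmetry of $D$.
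Take $w^1=1$, and define $w^0>1$ by $D(-w^0)=2D(-1)^2$. Lemma \ref{lem:hide} shows that these weights are confusable. Both functions $\mu$ are independent of $n$,
nondecreasing on $\R$ and strictly increasing on $[0,\infty)$. So \eqref{eq:tv} provides $\varepsilon$.

\paragraph{Case III:} there is one block, and $F$ is not Gumbel. Let $q_r(w)=\Pr\{M_r+w>M_r'\}$, which is a strictly increasing bijection from $\R$ to $(0,1)$. By Lemma
\ref{lem:yellott}, there are $r\ge2$ and $w^1$ with $q_r(w^1)\ne q_1(w^1)$. Define $w^0\neq w^1$ by $q_1(w^0)=q_r(w^1)$.

The model has $r$ doors, exactly one of which must be used, and a free variable $s$ with $\phi=s$. In world $0$, open one uniformly chosen door, so that $\mu=q_1$. In world $1$, open all
doors, so that $\mu=q_r$. In both worlds the door used is uniform and independent of $s$, and $s$ has the same law. Lemma \ref{lem:hide} and \eqref{eq:tv} finish the proof as in
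Case II.
\end{proof}

In Case III the unknown weight is the bias of a variable that appears in no constraint and in no other term of the score. Even this bias cannot be learned efficiently unless the noise is Gumbel.

\section{Removing the hard constraints}\label{sec:soft}
Guarantees for pseudo-likelihood and related methods typically assume that all outputs are feasible, and that flipping one bit changes the score by a bounded amount. One might hope that the
same assumption makes unary perturbations tractable. It does defeat the constructions above. The noise now produces visible errors in the encoding of a key, and these carry information
about how closely the winner was contested. We therefore use a different construction, in which the competition among the doors has exactly the same law in both worlds. What is hidden is
which of two features profits from it.

\subsection{Lipschitz scores}
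\begin{theorem}[Hardness on the full cube]\label{thm:lip}
Let the perturbation be unary, with any regular law, and let $0<\delta<1$. Under Assumption \ref{ass:owf}, the weights $(\delta,1)$ and $(1,\delta)$ are confusable for a sequence of
transparent models with $\dY(x)=\{0,1\}^n$ in which, for all $w\in[0,1]^2$, flipping one bit changes the score by at most $5$. In each world, every $\hat w\in[0,1]^2$ with
$(\hat w_1-\hat w_2)(w_1-w_2)\le0$ has $\TV(\hat w,w)=\Omega(1)$.
\end{theorem}
\begin{proof}
\emph{The model.} There are $\kappa^4$ switches $l$, each with doors $(l,0)$ and $(l,1)$, and two further variables $s_1,s_2$. Doors now have arbitrary labels in $\{0,1\}^2$. Each door $e$ owns an
array of variables with $\kappa$ rows and $K=\kappa^3$ columns. For an assignment $v$ of this array, let $n_j(v)$ be the number of entries of row $j$ that equal the $j$-th bit of $k_e$, and put
\[
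g_e(v)=\max\Big\{0,\ \min_{j\le\kappa}n_j(v)-K/2\Big\}.
\]
A flip changes $g_e$ by at most $1$. Moreover $g_e(v)>0$ exactly when each row has a strict majority and these majorities spell $k_e$. So $g_e$ is computable from the lock in polynomial time: read off
the majorities and test them with $h$. If $g_e(v)>0$, the label $b_e$ is computable too.

An output is \emph{decided} if exactly one door of each switch has $g_e>0$. These are then its used doors, and we let $(c_1,c_2)$ be the XOR of their labels. For an undecided output, let $c_1=c_2=0$. Define
\[
\theta=\sum_l\max\{g_{l,0},g_{l,1}\}+2\cdot\Ind{\text{decided}},\qquad \phi_t=\Ind{s_t=c_t}\quad(t=1,2).
\]
Flipping $s_t$ shows that the model is transparent. Any flip changes the score by at most $1+2+w_1+w_2\le5$.

\emph{Typical noise.} For a door $e$, let $v_e^\circ$ be the assignment $v_i=\Ind{\xi_i>0}$ that the noise prefers. The \emph{cost} of $v$ is the sum of $|\xi_i|$ over the entries where $v$ differs from $v_e^\circ$. Let
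\[
V_e=\max_v\,\big[g_e(v)-\mathrm{cost}(v)\big]\in[0,K/2],
\]
and let $v_e^*$ be the first maximizer in lexicographic order. The $V_e$ are independent and identically distributed. Each of the following events has probability $1-e^{-\Omega(\kappa)}$.
\begin{enumerate}[(E1)]
\item \emph{$g_e(v_e^\circ)=0$ for all $e$.} The array $v_e^\circ$ is uniform, so this fails with probability at most $2^{-\kappa}$ for each door.
\item \emph{$V_e>0$, and hence $g_e(v_e^*)>0$, for all $e$.} Call an entry cheap if $|\xi_i|\le1/(10\kappa)$. This has probability $\rho=\Theta(1/\kappa)$. Start from $v_e^\circ$ and set every cheap entry to its key bit. The entries now
match the key independently with probability $(1+\rho)/2$. By Hoeffding's inequality, except with probability $e^{-\Omega(\rho^2K)}=e^{-\Omega(\kappa)}$, each row has $n_j\ge K/2+\rho K/4$ and at most $2\rho K$ cheap entries. Then
$g_e\ge\rho K/4$, at a cost of at most $\rho K/5$.
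\item \emph{$|V_{l,0}-V_{l,1}|<\delta$ for some $l$.} Partition $[0,K/2]$ into at most $K/\delta$ intervals of length less than $\delta$. By Cauchy--Schwarz, the two values of a switch fall in the same interval with probability at least $\delta/K$.
There are $\kappa K$ independent switches.
\end{enumerate}

\emph{The maximizer.} Assume (E1) and (E2), and let $w\in[0,1]^2$. The contribution of switch $l$ to the perturbed score is, up to a constant, $\max\{g_{l,0},g_{l,1}\}$ minus the cost of its two arrays. This is always at most
$\max\{V_{l,0},V_{l,1}\}$. If only door $\sigma_l$ has $g_e>0$, it is at most $V_{l,\sigma_l}$. That value is attained by putting $v^*_e$ on door $\sigma_l$ and $v^\circ_e$ on the other door, and then only door $\sigma_l$ has $g_e>0$.

Given an undecided output, we can thus make every switch optimal and the output decided. This gains the bonus $2$ and loses at most $w_1+w_2\le2$. Since the maximizer is almost surely unique, it is decided. Its arrays are as just
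described, and $(\sigma,s)$ maximizes
\begin{equation}
\sum_lV_{l,\sigma_l}+\sum_{t=1}^2\Big(\xi_ts_t+w_t\Ind{s_t=c_t(\sigma)}\Big),\label{eq:reduced}
\end{equation}
where $\xi_t$ is the noise on $s_t$.

\emph{Two types of input.} In an input of type $t\in\{1,2\}$, the labels $b_{l,0}$ are independent and uniform, and $b_{l,1}$ is $b_{l,0}$ with its $t$-th bit flipped. Let $t'=3-t$, and let $\mathrm{par}(\sigma)$ be the parity of $\sigma$. Then
\[
c_t(\sigma)=c_t(0)\oplus\mathrm{par}(\sigma),\qquad c_{t'}(\sigma)=c_{t'}(0).
\]
Put $\xi'=(-1)^{c_t(0)}\xi_t$ and $\xi''=(-1)^{c_{t'}(0)}\xi_{t'}$. By symmetry these are independent draws from $D$, and they are independent of the type, the labels, the keys and the noise on the arrays.

The variable $s_{t'}$ decouples from the others in \eqref{eq:reduced}, so
\begin{equation}
\phi_{t'}=\Ind{\xi''<w_{t'}}.\label{eq:frozen}
\end{equation}
Now let $w\in[\delta,1]^2$, and assume (E3) as well. Then $\phi_t=1$. Otherwise, reversing the switch in (E3) would gain $w_t\ge\delta$ and lose less than $\delta$. Substituting $s_t=c_t(\sigma)$ in \eqref{eq:reduced} gives
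\begin{equation}
\phi_t=1,\qquad \sigma=\argmax_{\sigma'}\ \sum_lV_{l,\sigma'_l}+\xi'\,\mathrm{par}(\sigma').\label{eq:free}
\end{equation}
Neither the weights nor the type appear in this maximization.

\emph{The worlds.} For $w\in\{(\delta,1),(1,\delta)\}$, let the type be $t$ with probability
\[
\alpha_t=\frac{D(-w_t)}{D(-w_1)+D(-w_2)}.
\]
Define the outcome $O$, on the whole probability space, to consist of $\sigma$ and the output prescribed by \eqref{eq:frozen}, \eqref{eq:free} and the arrays $v_e^*,v_e^\circ$. Ties in \eqref{eq:free} are broken lexicographically. This output is the
true one except with negligible probability, and it does not involve the matrices $A_e$. So condition (i) of Lemma \ref{lem:hide} holds.

For (ii), define $O^e$ in the same way, but restrict the maximization in \eqref{eq:free} to those $\sigma'$ that do not use $e$. This involves neither $V_e$ nor $v_e^*$, so it does not depend on $k_e$. It agrees with $O$ whenever $e$ is unused.

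For (iii), note that the keys, $\sigma$ and the arrays are functions of the keys, the noise on the arrays and $\xi'$. Their joint law does not depend on $w$, and they are independent of the type and the labels. Given them and the type, the labels of the used doors
are uniform. So the type and $\xi''$ are independent of all these quantities, and conditionally on them
\[
\Pr\{\phi=(0,1)\}=\alpha_2D(-w_1),\qquad \Pr\{\phi=(1,0)\}=\alpha_1D(-w_2),\qquad\Pr\{\phi=(0,0)\}=0 .
\]
In both worlds, the first two probabilities equal $D(-\delta)D(-1)/(D(-\delta)+D(-1))$. Since $\phi$ and the labels of the used doors determine $s$, condition (iii) holds. The two weights are therefore confusable.

Finally, \eqref{eq:frozen} used only (E1) and (E2), so it holds for every weight in $[0,1]^2$. It follows that
\[
\TV(\hat w,w)\ge\alpha_2\,|D(-\hat w_1)-D(-w_1)|+\alpha_1\,|D(-\hat w_2)-D(-w_2)|-o(1).
\]
If $(\hat w_1-\hat w_2)(w_1-w_2)\le0$, this is at least $\min\{\alpha_1,\alpha_2\}\,(D(-\delta)-D(-1))-o(1)$.
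\end{proof}

The theorem holds for every rescaling of the noise. Dividing the score and the noise by the same number, we may therefore replace $5$ by any positive constant while keeping the noise law fixed.

\subsection{Ising scores}
The score in Theorem \ref{thm:lip} has interactions of high order. For Gaussian noise there is also a separation with pairwise scores. The \emph{width} of a multilinear polynomial is the maximum, over the variables, of the total absolute value of the
coefficients of the terms containing that variable.

\begin{theorem}[Ising scores of small width]\label{thm:ising}
Let the perturbation be unary and Gaussian, let $W>0$, and let $\lambda=\lambda(n)\le n$ satisfy $\lambda/\sqrt{\ln n}\to\infty$. Under Assumption \ref{ass:owf}, the weights $W$ and $-W$ are confusable for a sequence of models with
$\dY(x)=\{0,1\}^n$, quadratic $\theta$ and affine $\phi$, whose score has width at most $3\lambda+1$ for $|w|\le W$. For $|\hat w|\le W$ with $\hat ww\le 0$, the bounds \eqref{eq:excess} hold up to $o(1)$.
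\end{theorem}
\begin{proof}
Start from the model of Theorem \ref{thm:unary}, with $n_0$ variables. Each of its constraints has the form $\ell(y)=0$ or $\ell(y)\in\{0,1\}$, for an affine function $\ell$ with polynomially bounded integer coefficients. Let $P$ be the sum of the corresponding terms
$\ell^2$ and $\ell(\ell-1)$. Then $P=0$ on feasible outputs and $P\ge1$ elsewhere. Let $S_w$ be the multilinear form of $w\phi-n_0^2P$. Except with negligible probability, $W+\sum_i|\xi_i|<n_0^2$. In that event the perturbed maximizer of $S_w$ over the cube is the output of the
original model.

Now replace each variable by a group of $K$ copies, so that $n=Kn_0$, and let $\bar y$ be the vector of group averages. Use the score
\[
\sqrt K\,S_w(\bar y)-\frac\lambda K\sum_{\text{groups }G}\ \sum_{\{i,j\}\subseteq G}(y_i-y_j)^2 .
\]
The first term has width $\mathrm{poly}(n_0)/\sqrt K$, which is at most $1$ for a suitable polynomial $K$. The second has width at most $3\lambda$.

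By the Gaussian tail bound, $\max_i|\xi_i|<\lambda/2-1$ except with probability $n^{-\omega(1)}$. Suppose that this holds and that some group has a minority of size $r$, with $0<r\le K/2$. Flipping the minority increases the perturbed score by at least
$r(\lambda/2-1-\max_i|\xi_i|)>0$. So every group is unanimous in the maximizer.

On unanimous outputs, the perturbed score is $\sqrt K$ times $S_w(\bar y)+\sum_G\bar\xi_G\bar y_G$, where $\bar\xi_G=K^{-1/2}\sum_{i\in G}\xi_i$. The $\bar\xi_G$ are again independent with law $D$. Thus, for every $|w|\le W$, the output has the law of the output in Theorem
\ref{thm:unary} with each bit repeated, up to negligible error.
\end{proof}

Consider the same score under structure based Gumbel noise of scale $1$. The conditional log-odds of one copy of $u_1$, given all other variables, equal $\pm w/\sqrt K$ plus a known term of size $O(\lambda)$, and the sign is known. One dimensional logistic regression then estimates
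$w$ to within $\varepsilon$ from $Ke^{O(\lambda)}/\varepsilon^2$ examples. For $\lambda=(\ln n)^{2/3}$, say, the CRF is learned in polynomial time and the unary perturbation model is not.

\section{Related Work}\label{sec:related}
Learning from a few sampled outputs was analyzed by \citet{honorio2016} for max-margin losses and by \citet{ghoshal2018} for Gumbel perturbations. \citet{sontag2010} showed that single flip constraints are consistent for noiseless labels when the input distribution is rich enough.
For Ising models there are polynomial time algorithms under degree or width bounds \citep{bresler2015,klivans2017}, and sharp analyses of pseudo-likelihood in total variation \citep{daskalakis2025}. All these Ising results use the conditional laws of a Gibbs distribution. For other
perturbations, moment matching and its Fenchel--Young formulations need access to the maximizer \citep{papandreou2011,berthet2020,lin2026}, and \citet{lazaro2021} replace it by max-product message passing. Our lower bounds apply to every efficient replacement. They do not
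concern models that perturb only the $d$ weights.

Earlier hardness results for learning random fields restrict what the learner sees, or ask it for more than the weights. \citet{bresler2014} and \citet{montanari2015} give it only the sufficient statistics. \citet{bogdanov2008} hide some of the nodes, and introduced the embedding of
circuits in this setting. \citet{kearns1994} and \citet{risteski2026} prove cryptographic hardness of learning a sampler, the latter even when the parameters of the Ising model are given. We also embed a verification circuit. Here, however, the examples are fully observed, only one or two
numbers are sought, and the Gibbs distribution with the same score is easy to learn.

The statistical mechanism has a long history in the study of choice. The link between Gumbel noise and the independence of irrelevant alternatives was established by \citet{mcfadden1974} and \citet{yellott1977}. Observing only the chosen alternative causes selection bias
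\citep{heckman1990}, and unobserved choice sets can leave preferences only partially identified \citep{barseghyan2021}. \citet{chamberlain2010} showed that logistic noise has a similarly exceptional role in panel data with fixed effects. In those settings some information is missing
from the data. In ours the input determines the choice set completely, and Lemma \ref{lem:hide} is what converts a failure of identification into a computational lower bound.

\section{Concluding remarks}
For the perturbations studied here, the ability to learn without inference characterizes structure based Gumbel noise. Low dimensional perturbations make sampling as easy as maximization, but they lose the property that lets a learner ignore the outputs it cannot find.

Our lower bounds use specially designed input distributions and concern learners that return weights. They leave room for efficient algorithms under assumptions on the inputs. We also have not settled the case of unary Gumbel noise with pairwise scores of constant width on graphs of
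bounded degree. The score in Theorem \ref{thm:lip} is not pairwise, and Theorem \ref{thm:ising} needs growing width and Gaussian tails. That case is the analogue for MAP perturbation models of the theorem of \citet{bresler2015}.

\end{document}
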